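# On the Limits of Testing Conditional Mean Independence from Tangent-Space Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for manifold-valued responses are often computed from the covariates and the inner products of the logarithms of the responses at their sample Fréchet mean. The Manifold Martingale Difference Divergence (MMDD) test is an example. We determine what any such test can detect if it must keep its level on all $d$-dimensional Hadamard manifolds with curvature at least $-\kappa^2$. For two equally likely groups, responses of diameter at most one, and fixed small error probabilities, the smallest detectable distance between the conditional Fréchet means has order

$$
\sqrt{\min(1+\kappa,\sqrt n)/n}\quad (d=2),\qquad \sqrt{\min(1+\kappa,n)/n}\quad(d\ge3).
$$

A test that may use the metric attains $n^{-1/2}$. Without a common curvature bound, the rate is therefore $n^{-1/4}$ on surfaces, and in higher dimensions the detectable distance does not tend to zero. The lower bounds hold against Euclidean alternatives, and a recalibrated MMDD statistic attains them. We also give fixed null laws on the hyperbolic plane at which the wild bootstrap MMDD test has asymptotic size arbitrarily close to one.

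## 1. Introduction

A common way to analyze observations on a manifold is to compute their Fréchet mean, map them to its tangent space, and apply a multivariate method to the resulting vectors. The last step does not refer to the manifold, so one procedure serves for many kinds of data. We study the cost of this reduction for testing

$$
H_0:\ m_X=\mu\quad\text{a.s.},
$$

where $\mu$ is the Fréchet mean of a response $Y$ and $m_X$ is its conditional Fréchet mean given a Euclidean covariate $X$.

In linear spaces, $H_0$ can be tested with the martingale difference divergence (Shao & Zhang, 2014; Lee et al., 2020). Zeng et al. (2026) apply this idea to tangent-space residuals and calibrate the resulting MMDD statistic by a wild bootstrap. They state that the test has asymptotically correct size and nontrivial power at the rate $n^{-1/2}$. Their condition (M1) admits every complete, simply connected manifold of bounded nonpositive curvature. Other tests work directly with the metric (Dubey & Müller, 2019; Cai et al., 2026).

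Estimating a parameter can change a null distribution (Durbin, 1973). The closest work on manifolds is Pal (2026), who studies limit theorems with a moving base point and proposes a correction to the tangent-space Hotelling test of Huckemann (2012). Correcting a particular statistic leaves open what the residuals themselves can reveal. Existing lower bounds do not settle this. That of Hundrieser et al. (2024) requires nearby laws with nonunique means, which nonpositive curvature excludes. Indeed, in nonpositive curvature means can be estimated at the Euclidean rate (Le Gouic et al., 2023). The impossibility theorems of Bahadur & Savage (1956) and Shah & Peters (2020) rest on uncontrolled tails and on continuous conditioning variables, respectively.

We show that a loss occurs even with bounded responses and a binary covariate. Our contributions are as follows. (1) We bound, sample by sample, the change in the residuals caused by estimating the base point. This gives an MMDD test with finite-sample level for bounded responses on Hadamard manifolds. (2) We prove matching lower bounds for all residual tests that are valid over this class, for every sample size, dimension $d\ge2$ and curvature bound. To our knowledge, these are the first lower bounds for this class of tests. (3) We show that the bootstrap of Zeng et al. (2026) can fail even at a fixed law.

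Section 2 states the minimax results, Section 3 treats the wild bootstrap, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2. Tests Based on Tangent-Space Residuals

### 2.1. Preliminaries

A Hadamard manifold $\mathcal M$ is complete and simply connected, with nonpositive sectional curvature. We use the following standard facts (Karcher, 1977). The function $\frac12\operatorname{dist}^2(\cdot,y)$ is smooth, with gradient $-\mathrm{Log}_\omega y$ at $\omega$. If the curvature is at least $-\kappa^2$, its Hessian at distance $r$ from $y$ has spectrum in $[1,\kappa r\coth\kappa r]$. A bounded law has a unique Fréchet mean $\mu$. It lies in every closed ball containing the support, and

$$
\mathbb E\,\mathrm{Log}_\mu Y=0,\qquad \operatorname{dist}(\omega,\mu)\le|\mathbb E\,\mathrm{Log}_\omega Y|\quad\text{for all }\omega. \tag{1}
$$

Hence, with $\xi=\mathrm{Log}_\mu Y$, the hypothesis $H_0$ is equivalent to $\mathbb E(\xi\mid X)=0$.

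**Assumption 2.1.** The manifold is Hadamard, has dimension $d\ge2$, and has sectional curvature at least $-\kappa^2$. The support of $Y$ has diameter at most one.

Let $\mathcal P(d,\kappa)$ be the class of such manifolds and laws. Its union over $\kappa$, denoted by $\mathcal P(d,\infty)$, corresponds to (M1). For responses of diameter $D$, replace $\kappa$ by $\kappa D$ and multiply distances by $D$.

Put $\Lambda=\kappa\coth\kappa$, which has order $1+\kappa$, and define

$$
\rho_n^2=\begin{cases}\min(\Lambda,\sqrt n)/n,&d=2,\\ \min(\Lambda,n)/n,&d\ge3.\end{cases}
$$

For an i.i.d. sample $(X_i,Y_i)_{i\le n}$ with sample Fréchet mean $\hat\mu$, the residuals are $\hat\xi_i=\mathrm{Log}_{\hat\mu}Y_i$.

**Definition 2.2** (Residual test). A residual test is a possibly randomized test that is a measurable function of $(X_i)_{i\le n}$ and the Gram matrix $(\langle\hat\xi_i,\hat\xi_j\rangle)_{i,j\le n}$. It may depend on $n$, $d$ and $\kappa$. It has level $\alpha$ on a class if it rejects with probability at most $\alpha$ at every null law in that class.

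This includes any bootstrap or permutation calibration computed from these quantities.

### 2.2. Test Statistic

Let $K$ be a continuous positive semidefinite function with $K(0)=1$, and let primes denote an independent copy. The divergence of Zeng et al. (2026) and its V-statistic estimator are

$$
\mathrm{MMDD}=\mathbb E\{\langle\xi,\xi'\rangle K(X-X')\},\qquad
V_n^2=\frac1{n^2}\sum_{i,j}\langle\hat\xi_i,\hat\xi_j\rangle K(X_i-X_j).
$$

Identify the tangent spaces at $\mu$ and $\hat\mu$ by parallel transport. Write $\delta_i=\xi_i-\hat\xi_i$ and $\bar\xi=n^{-1}\sum_i\xi_i$.

**Proposition 2.3.** *Under Assumption 2.1, almost surely:*

1. $n^{-1}\sum_i|\delta_i|^2\le\dfrac{(1+\Lambda)^2}{4\Lambda}|\bar\xi|^2$;
2. *there is a unit vector $e$ with* $n^{-1}\sum_i|\langle\delta_i,e\rangle|\le|\bar\xi|$;
3. *if $d=2$, then* $n^{-1}\sum_i|\delta_i|^2\le6|\bar\xi|$.

The first bound is a form of the Kantorovich inequality. The other two do not involve $\kappa$.

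**Theorem 2.4.** *On $\mathcal P(d,\kappa)$, for any covariate law,*

$$
\mathbb E\big|V_n-\sqrt{\mathrm{MMDD}}\big|\le4\rho_n .
$$

*The test that rejects when $V_n>4\rho_n/\alpha$ has level $\alpha$. Its power is at least $1-\beta$ whenever $\sqrt{\mathrm{MMDD}}\ge4(\alpha^{-1}+\beta^{-1})\rho_n$.*

### 2.3. Minimax Properties

The *two-group model* is the subclass of $\mathcal P(d,\kappa)$ in which $X$ is uniform on $\{-1,1\}$. Its effect size is $\Delta=\operatorname{dist}(m_1,m_{-1})$.

**Theorem 2.5.** *Let $\alpha,\beta>0$ satisfy $2\alpha+\beta<1$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that the following hold in the two-group model for all $n\ge1$, $d\ge2$ and $\kappa\in[0,\infty]$.*

1. *Some residual test of level $\alpha$ has power at least $1-\beta$ whenever $\Delta\ge C\rho_n$.*
2. *Every residual test of level $\alpha$ has power less than $1-\beta$ at some finitely supported law on Euclidean $\mathbb R^d$ with $\Delta\ge c\rho_n$.*
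3. *Some test of level $\alpha$ that uses the metric of $\mathcal M$ has power at least $1-\beta$ whenever $\Delta\ge Cn^{-1/2}$.*

In particular, take $d\ge3$ and $\alpha<1/3$. A residual test that keeps its level throughout (M1) has power below $3\alpha$ against some Euclidean mean difference of constant size, however large the sample. The null laws responsible are finitely supported and lie on smooth manifolds.

The mechanism is as follows. The sample mean moves a distance of order $n^{-1/2}$, and this motion can turn the logarithms of the two groups in opposite ways. On a surface the turn is at most of order $n^{-1/4}$. In dimension three, the logarithms can also rotate about the direction of motion. We construct a metric that hides such a rotation in a thin slab around the true mean.

**Corollary 2.6.** *Let $2\alpha+\beta<1$. Fix a Gaussian or Laplace kernel and a covariate law that gives some set probability $1/2$. Over $\mathcal P(d,\kappa)$, the smallest value of $\mathrm{MMDD}$ that a residual test of level $\alpha$ detects with uniform power $1-\beta$ has order $\rho_n^2$. The constants depend only on $\alpha$, $\beta$, the kernel and the covariate law.*

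*Remark 2.7.* A loss occurs even on one known manifold. The $2\times2$ positive definite matrices with the affine-invariant metric contain totally geodesic hyperbolic and Euclidean planes. Consider responses of diameter $D$, where $D\to\infty$ and $D=o(\sqrt n)$. By Lemma A.2, a residual test of level $\alpha$ has worst-case power at most $\alpha+o(1)$ at separation $o(D^{3/2}/\sqrt n)$. A test using the metric detects separation of order $D/\sqrt n$.

*Remark 2.8.* Some alternatives remain detectable throughout (M1). Let $\sigma_n^2$ be the smallest eigenvalue of the $d\times d$ matrix $n^{-2}\sum_{i,j}\hat\xi_i\hat\xi_j^\top K(X_i-X_j)$, a version of the matrix of Lee & Shao (2018). Rejecting when $\sigma_n>2/(\alpha\sqrt n)$ has level $\alpha$ on $\mathcal P(d,\infty)$. This test is consistent at every fixed law in that class whose population matrix is nonsingular (Appendix A.2). With two groups the matrix has rank at most one.

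## 3. Wild Bootstrap Test

Zeng et al. (2026) use the statistic

$$
T_n=\frac1{n-1}\sum_{i\ne j}\langle\hat\xi_i,\hat\xi_j\rangle K(X_i-X_j).
$$

They multiply its summands by $\eta_i\eta_j$, where the $\eta_i$ are i.i.d. with mean zero and variance one. They reject when $T_n$ exceeds the conditional $(1-\alpha)$-quantile $Q_n^*$ of the resulting statistic.

Let $\mathbb H^2$ be the hyperbolic plane of curvature $-1$, with base point $o$. For $R>0$, put $\lambda=R\coth R$ and $\varepsilon=\arctan\lambda^{-1/2}$. Let $X$ and $S$ be independent uniform signs, and set

$$
Y=\exp_o\{SR(\cos\varepsilon,X\sin\varepsilon)\}.
$$

**Proposition 3.1.** *This law satisfies $H_0$. If $K(2)<1$, then*

$$
\liminf_{n\to\infty}\Pr(T_n>Q_n^*)\ \ge\ \Pr\left\{\chi_1^2>\frac{8(1+\sqrt{2/\alpha})}{(1-K(2))(1+\lambda)}\right\}.
$$

*The right side tends to one as $R\to\infty$.*

Thus the bootstrap consistency asserted in Theorem 3.3 of Zeng et al. (2026) does not hold under (M1). Their simulated null design is supported on a single geodesic, where this effect is absent.

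## 4. Conclusion and Discussion

For bounded responses in nonpositive curvature, $\rho_n$ is the minimax rate for uniformly valid residual tests in the two-group model. Theorem 2.4 attains it, and no other statistic or resampling scheme based on the same information improves it. An improvement requires further geometric information, such as separately computed group means.

The lower bounds concern level uniformly over a class, and do not exclude tests that are valid only pointwise in the limit. We have not treated positive curvature. The condition $2\alpha+\beta<1$ comes from the slab construction. When $d=2$ or $\kappa=O(\sqrt n)$, the proof needs only $\alpha+\beta<1$.

## A. Appendix

We write $a\ll b$ for $a/b\to0$. Convergence in $C^1$ means uniform convergence of a map and its first derivatives on compact sets.

### A.1. Proof of Proposition 2.3

Let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $\mu$ to $\hat\mu$, with velocity $v$ in a parallel frame. We may assume $v\ne0$. The ball of radius one about $Y_i$ contains the support, hence both means, and hence $\gamma$. Integrating the Hessian of $\frac12\operatorname{dist}^2(\cdot,Y_i)$ along $\gamma$ gives

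$$
\delta_i=\bar H_iv,\qquad I\preceq\bar H_i\preceq\Lambda I,\qquad \frac1n\sum_i\delta_i=\bar\xi. \tag{2}
$$

The last identity uses $\sum_i\hat\xi_i=0$. Since $\bar H_i^2\preceq(1+\Lambda)\bar H_i-\Lambda I$,

$$
\frac1n\sum_i|\delta_i|^2\le(1+\Lambda)\langle\bar\xi,v\rangle-\Lambda|v|^2\le\frac{(1+\Lambda)^2}{4\Lambda}|\bar\xi|^2.
$$

With $e=v/|v|$ we have $\langle\delta_i,e\rangle\ge|v|>0$, which proves part 2.

For $d=2$, write $\xi_i=(a,b)$ and $\hat\xi_i=(\hat a,\hat b)$ in the frame $(e,e^\perp)$. If the second coordinate of $\mathrm{Log}_{\gamma(t)}Y_i$ vanishes for some $t$, then $Y_i$ lies on the extension of $\gamma$, and it vanishes for all $t$. Thus $b\hat b\ge0$. Also $\big||\xi_i|-|\hat\xi_i|\big|\le|v|\le a-\hat a$. Therefore

$$
(b-\hat b)^2\le|b^2-\hat b^2|\le\big||\xi_i|^2-|\hat\xi_i|^2\big|+|a^2-\hat a^2|\le4(a-\hat a).
$$

Adding $(a-\hat a)^2\le2(a-\hat a)$ gives $|\delta_i|^2\le6\langle\delta_i,e\rangle$. Average over $i$. ∎

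### A.2. Proof of Theorem 2.4

Write $K(x-x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi\|=1$. Then $V_n=\|n^{-1}\sum_i\phi(X_i)\otimes\hat\xi_i\|$ and $\sqrt{\mathrm{MMDD}}=\|\mathbb E\,\phi(X)\otimes\xi\|$. Since $|\xi|\le1$,

$$
\mathbb E\big|V_n-\sqrt{\mathrm{MMDD}}\big|\le n^{-1/2}+\mathbb E\,\frac1n\sum_i|\delta_i|.
$$

We have $\mathbb E|\bar\xi|^2\le1/n$. By Proposition 2.3, the last term is at most $\sqrt{\Lambda/n}$, and at most $\sqrt6\,n^{-1/4}$ if $d=2$. The left side is also at most one. This proves the bound, and Markov's inequality gives the level and power.

For Remark 2.8, note that $\sigma_n=\min_{|e|=1}\|n^{-1}\sum_i\langle\hat\xi_i,e\rangle\phi(X_i)\|$. Part 2 of Proposition 2.3 gives $\mathbb E\sigma_n\le2/\sqrt n$ under $H_0$. Part 1 shows that $\sigma_n$ converges in probability to its population value at a fixed law. ∎

### A.3. Proof of Theorem 2.5 and Corollary 2.6

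**Part 1.** Take $K(t)=\cos(\pi t/2)$, so that $K(X-X')=XX'$. Then $\sqrt{\mathrm{MMDD}}=|\mathbb E(\xi\mid X=\pm1)|\ge\Delta/2$ by (1). Apply Theorem 2.4.

**Part 3.** Let $T$ be the distance between the two group sample means, or zero if a group is empty. Given the group size $N_x\ge1$, (1) applied to the group's empirical law yields $\mathbb E\operatorname{dist}(\hat m_x,m_x)\le N_x^{-1/2}$. Hence $\mathbb E|T-\Delta|=O(n^{-1/2})$ with an absolute constant. Apply Markov's inequality.

**Part 2.** Suppose that no $c$ works. Then there is a sequence of triples $(n,d,\kappa)$ and tests of level $\alpha$ with power at least $1-\beta$ at all finitely supported Euclidean laws in the model with $\Delta\ge\Delta_0$, where $\Delta_0\ll\rho_n$.

Consider responses in $\{0,1\}$ with $\Pr(Y=1\mid X)=\frac12+tX$. The sample is within total variation $O(t\sqrt n)$ of the null sample at $t=0$. Thus $\sqrt n\Delta_0$ is bounded below. It follows that $n\rho_n^2\to\infty$, so $n,\kappa\to\infty$. Choose $\theta$ with $\Delta_0\ll\theta\ll\rho_n$. After passing to a subsequence, one of two cases holds.

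- If $d=2$ or $\kappa=O(\sqrt n)$, choose $n\theta^2\ll R\ll\min(\kappa,\sqrt n)$ and use Lemma A.2.
- If $d\ge3$ and $\kappa\gg\sqrt n$, choose $\max(n\theta^2,\sqrt n)\ll R\ll\min(\kappa,n)$ and use Lemma A.4.

Divide all distances in these lemmas by $4R$, and take products with Euclidean factors to reach dimension $d$. Since $R\ll\kappa$, the null laws eventually belong to the model. We obtain Euclidean alternatives with $\Delta\ge\theta/4\ge\Delta_0$ and power at most $2\alpha+o(1)<1-\beta$. This is a contradiction.

**Corollary 2.6.** The upper bound is Theorem 2.4. For the lower bound, let $s(X)$ be $1$ on the given set and $-1$ elsewhere. Two-group data can be converted to the given covariate law by drawing $X$ conditionally on $s(X)$. For the Euclidean alternatives of part 2,

$$
\mathrm{MMDD}=\tfrac14\Delta^2\,\mathbb E\{s(X)s(X')K(X-X')\}.
$$

The expectation is positive because $K$ has a positive Fourier transform. ∎

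The remaining lemmas compare mixtures of laws, as is usual in minimax testing (Ingster & Suslina, 2003). They use the following elementary tool.

**Lemma A.1.** *Suppose that $U_n\to U$ in total variation, that $U$ has a density on $\mathbb R^q$, and that $G_n\to L$ in $C^1$ with $L$ linear and invertible. Then $G_n(U_n)\to LU$ in total variation.*

*Proof.* We may replace $U_n$ by $U$ and, by approximation in $L^1$, assume that the density is continuous with compact support. On a large ball, $G_n$ is eventually a diffeomorphism onto its image. The change of variables formula gives pointwise convergence of the densities, and Scheffé's lemma applies. ∎

We also need a description of hyperbolic residuals. Identify $T_o\mathbb H^2$ with $\mathbb R^2$. Let $\Phi_v(z)$ be $\mathrm{Log}_{\exp_ov}(\exp_oz)$, transported back to $o$. It is the time-one map of

$$
\dot z=-H(z)v,\qquad H(z)=I+\frac{|z|\coth|z|-1}{|z|^2}\,z^\perp(z^\perp)^\top, \tag{3}
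$$

where $z^\perp=(-z_2,z_1)$. The matrix $H$ is smooth, has bounded derivative, and satisfies $\|H(z)\|\le1+|z|$. For $|v|\le1$, Grönwall's inequality gives

$$
D_z\Phi_v=I+O(|v|),\qquad D_v\Phi_v=-H(z)+O\{(1+|z|)|v|\}. \tag{4}
$$

If the points $\exp_oz_j$ have sample frequencies $\hat\pi_j$, their residuals are $\Phi_v(z_j)$, where $v$ is the unique solution of

$$
\sum_j\hat\pi_j\Phi_v(z_j)=0. \tag{5}
$$

### A.4. The Lower Bound from the Hyperbolic Plane

**Lemma A.2.** *Let $1\ll R\ll\sqrt n$ and $\theta\ll\sqrt{R/n}$. Suppose that residual tests have level $\alpha$ for two-group laws of diameter at most $4R$ on $\mathbb H^2$. Then their power is at most $\alpha+o(1)$ at some finitely supported laws on $\mathbb R^2$ with diameter at most $4R$ and $\Delta\ge\theta R$.*

*Proof.* Put $\tau=R/\sqrt n$. Choose $\varepsilon$ and $\eta$ with

$$
\theta/\tau\ll\varepsilon\ll R^{-1/2},\qquad \tau\ll\eta\ll1,
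$$

and let $E=\operatorname{diag}(\tau,\varepsilon R\tau)$.

**Step 1. The null mixture.** Independently for $x=\pm1$, draw $p_x$ uniformly from $[\frac12-n^{-1/4},\frac12+n^{-1/4}]$ and $U_x$ uniformly from $[-1,1]^2$. Set

$$
W_x=2R\big(1+\eta U_{x1},\ \varepsilon(x+\eta U_{x2})\big).
$$

Given $X=x$, let $\mathrm{Log}_oY$ equal $(1-p_x)W_x$ with probability $p_x$, and $-p_xW_x$ otherwise. Each such law is null and, for large $n$, has diameter at most $4R$.

Condition on the labels, meaning the group and the atom of each observation. Let $N_x$ be the group sizes, $\hat p_x$ the observed frequencies, and $Z_x=\sqrt n(\hat p_x-p_x)$. With probability tending to one, $|N_x/n-\frac12|\le n^{-1/3}$ and $\hat p_x$ lies at least $n^{-1/3}$ inside the prior interval. All limits below hold along any sequence of such labels, and hence uniformly over them.

The conditional density of $Z_x$ is proportional to $\exp\{-N_x\mathrm{KL}(\hat p_x\|p_x)\}$ on an interval that exhausts $\mathbb R$. This expression tends to $e^{-Z_x^2}$ and is dominated, by Pinsker's inequality. Thus $Z_+,Z_-$ converge in total variation to independent $N(0,\frac12)$ variables, independent of $U$.

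**Step 2. The residuals.** In (3), substitute $z=R(a,\varepsilon b)$ and $v=\tau(\nu_1,\varepsilon\nu_2)$. This gives

$$
E^{-1}\dot z=\Big(-\nu_1+\varepsilon^2R\,\Gamma b\,(a\nu_2-b\nu_1),\ \ -\nu_2/R-\Gamma a\,(a\nu_2-b\nu_1)\Big),
$$

where $\Gamma=(|z|\coth|z|-1)/\{R(a^2+\varepsilon^2b^2)\}$ tends to $1/|a|$ in $C^1$ on $\{a\ne0\}$. During unit time, $(a,b)$ changes by $O(\tau)$ in $C^1$. Hence, in $C^1$ as a function of $(a,b,\nu)$,

$$
E^{-1}\{\Phi_v(z)-z\}\to\big(-\nu_1,\ \operatorname{sgn}(a)\,b\,\nu_1-|a|\nu_2\big). \tag{6}
$$

The atoms of group $x$ have $(a,b)\to\pm(1,x)$. Their sample average in $T_o\mathbb H^2$ is $Z_xW_x/\sqrt n$, and $E^{-1}Z_xW_x/\sqrt n\to(2Z_x,0)$. So $E^{-1}$ times the group average of $\Phi_v$ converges, in $C^1$ as a function of $(U,Z,\nu)$, to

$$
(2Z_x-\nu_1,\ x\nu_1-\nu_2).
$$

By the implicit function theorem, the solution of (5) satisfies $\nu\to(Z_++Z_-,0)$ in $C^1$.

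Let $S$ be the difference between the two group averages of the residuals. Let $\hat W_x$ be the difference between the two residual atoms of group $x$, and define $\hat U_x$ from $\hat W_x$ as $U_x$ is defined from $W_x$. Since $\tau\ll\eta$, (6) gives

$$
(\hat U,E^{-1}S)\to\big(U,\ 2(Z_+-Z_-),\ 2(Z_++Z_-)\big)\quad\text{in }C^1.
$$

By Lemma A.1, the conditional law of $(\hat U,E^{-1}S)$ tends in total variation to $\mathrm{Law}(U)\otimes N(0,4I_2)$.

**Step 3. The alternative mixture.** Use the same atoms and weights in $\mathbb R^2$, but translate group $+1$ by $(0,\varepsilon R\tau Z_0)$, where $Z_0\sim N(0,4)$ is independent of everything else. The labels have the same law as before. Now $\hat U=U$ and $E^{-1}S\to(2(Z_+-Z_-),Z_0)$ in $C^1$. Append the coordinate $Z_++Z_-$ and apply Lemma A.1. The conditional law of $(\hat U,E^{-1}S)$ has the same limit as in Step 2.

Because the residuals sum to zero, the labels and $(\hat U,S)$ determine them, by the same formula in both mixtures. The average power is therefore at most $\alpha+o(1)$. With probability tending to one, the alternative has diameter at most $4R$ and $\Delta=\varepsilon R\tau|Z_0|\ge\theta R$. ∎

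### A.5. A Twisted Slab of Nonpositive Curvature

The construction uses convex warping (Bishop & O'Neill, 1969) to absorb the curvature errors of a slow deformation, a device familiar from Farrell & Jones (1989).

Use polar coordinates $(r,\vartheta)$ on $\mathbb H^2$ and a height $s\in\mathbb R$. Put $\sigma=s/\ell$, where $\ell$ is large. Fix smooth nonnegative functions as follows.

- $F(r)$ is convex and vanishes on $[0,1]$. It has $F'\le1$, and $F''$ is bounded everywhere and positive on $[2,5]$.
- $P(r)$ is supported in $[2,5]$ and equals one on $[3,4]$.
- $\zeta(r)$ is supported in $[3,4]$ and has integral one.
- $J(\sigma)$ is supported in $[-4,2]$. Its second derivative is nonincreasing on $[-3,2]$ and positive on $[-3,1]$.
- $b(\sigma)$ is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$.

Given $A$ and $\theta$ with $A\theta^2\le1$, choose a smooth $\chi(\sigma)\in[0,1]$ supported in $[-5,2]$, with derivative bounded by an absolute constant, such that

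$$
\chi=1\text{ on }[-4,-3],\qquad \chi=A\theta^2\text{ on }[-1,1],\qquad\chi\le A\theta^2\text{ on }[-2,2].
$$

For a smooth function $a(\vartheta)$ on the circle, define

$$
g_a=dr^2+h^2(d\vartheta-u\,dr)^2+f^2ds^2, \tag{7}
$$

$$
f=1+\ell^{-2}\chi(\sigma)F(r),\qquad h=\sinh r+\varepsilon J(\sigma)P(r),\qquad u=b(\sigma)\zeta(r)a(\vartheta).
$$

This is a smooth complete metric on $\mathbb R^3$, since it dominates a multiple of the product metric of $\mathbb H^2\times\mathbb R$. It equals the product metric on

$$
\Omega=\{s\ge2\ell\}\cup\{s\le-5\ell\}\cup\{r\le1\}.
$$

**Lemma A.3.** *There are absolute constants $\varepsilon,\kappa_0>0$ with the following property. For every $C_0$ there is an $A$ such that, for all sufficiently large $\ell$ and small $\theta$, the sectional curvatures of $g_a$ lie in $[-\kappa_0^2,0]$ whenever $\|a\|_{C^2}\le C_0\theta$.*

*Proof.* The frame $e_1=\partial_r+u\partial_\vartheta$, $e_2=h^{-1}\partial_\vartheta$, $e_3=f^{-1}\partial_s$ is orthonormal, and

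$$
[e_1,e_2]=-pe_2,\qquad[e_3,e_2]=-qe_2,\qquad[e_1,e_3]=-ke_3-2te_2,
$$

where

$$
p=\frac{h_r}{h}+u_\vartheta,\qquad q=\frac{h_s}{fh},\qquad k=\frac{f_r}{f},\qquad t=\frac{hu_s}{2f}.
$$

Let $Q$ be the negative of the curvature form in the basis $(e_1\wedge e_2,\ e_3\wedge e_2,\ e_1\wedge e_3)$. Koszul's formula gives, up to the signs of the off-diagonal entries,

$$
\begin{aligned}
Q_{11}&=e_1p+p^2-t^2,&Q_{12}&=e_3p+q(p-k)-e_2t,\\
Q_{22}&=e_3q+q^2+pk-t^2,&Q_{13}&=e_1t+2pt,\\
Q_{33}&=f_{rr}/f+3t^2,&Q_{23}&=e_3t+2qt.
\end{aligned} \tag{8}
$$

For large $\ell$ and small $\theta$, these entries are bounded by an absolute constant. It remains to prove $Q\succeq0$.

**Case 1: $a=0$.** Here $Q_{13}=Q_{23}=0$, $Q_{33}\ge0$, and

$$
hQ_{11}=h_{rr},\qquad hQ_{12}=\frac{\varepsilon J'(P'-kP)}{\ell f},\qquad hQ_{22}=\varepsilon P\Big(\frac{J''}{\ell^2f^2}-\frac{J'f_s}{\ell f^3}\Big)+kh_r .
$$

Off the support of $JP$, the matrix is diagonal and nonnegative. On that support, $f=1+O(\ell^{-2})$ and $f_s=O(\ell^{-3})$, and $h_r,h_{rr}\ge1$ for small $\varepsilon$.

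For $\sigma\ge-3$, monotonicity of $J''$ gives $|J'|\le5J''$. Also $P'^2\le CP$, since $P$ is nonnegative with bounded second derivative. Hence

$$
hQ_{22}\ge\frac{\varepsilon PJ''}{2\ell^2},\qquad(hQ_{12})^2\le\frac{C\varepsilon^2PJ''}{\ell^2}.
$$

For $-4\le\sigma\le-3$, we have $\chi=1$, so $hQ_{22}\ge(c-C\varepsilon)/\ell^2$ and $|hQ_{12}|\le C\varepsilon/\ell$.

A small absolute $\varepsilon$ therefore gives $Q\succeq0$ everywhere. On the set $B=\{3\le r\le4,\ |\sigma|\le1\}$, it also gives

$$
\begin{pmatrix}Q_{11}&\ell Q_{12}\\ \ell Q_{12}&\ell^2Q_{22}\end{pmatrix}\succeq cI. \tag{9}
$$

**Case 2: general $a$.** The metric changes only on $B$. There,

$$
u_\vartheta=O(\theta),\quad t=O(\theta/\ell),\quad q=O(1/\ell),\quad k=O(\ell^{-2}),
$$

and each application of $e_3$ gains a factor $1/\ell$. The constants depend on $C_0$ but not on $A$.

Let $D=\operatorname{diag}(1,\ell,\ell/\theta)$. By (8), the upper $2\times2$ block of $DQD$ differs from the matrix in (9) by $O(\theta)$. Its $(1,3)$ and $(2,3)$ entries are $O(1)$, and its $(3,3)$ entry is at least $AF''/f\ge cA$. For large $A$ and then small $\theta$, the Schur complement is positive. Thus $Q\succ0$ on $B$. ∎

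### A.6. The Lower Bound in Dimension Three

**Lemma A.4.** *Let $\sqrt n\ll R\ll n$ and $n^{-1/2}\ll\theta\ll\sqrt{R/n}$. Suppose that residual tests $\psi_n$ have level $\alpha$ for two-group laws of diameter at most $4R$ on three-dimensional Hadamard manifolds with curvature at least $-\kappa_0^2$. Then their power is at most $2\alpha+o(1)$ at some finitely supported laws on $\mathbb R^3$ with diameter at most $4R$ and $\Delta\ge\theta R$.*

*Proof.* Choose $\ell$ and $w$ with

$$
\max(1,\theta\sqrt R)\ll\ell\ll R/\sqrt n,\qquad n^{-1/2}\ll w\ll\min(\theta,R^{-1/2}).
$$

We introduce intermediate laws $P_U$ on $\mathbb H^2\times\mathbb R$. We compare each of them with a null law, and then compare their mixture with a Euclidean mixture.

**Step 1. The intermediate laws.** There are ten atoms $(\exp_oz_j,s_j)$ of probability $1/10$, five in each group. Let $x_j$ be the group of atom $j$. Set $z_j=z_j^0+wRU_j$, where the $U_j$ are independent and uniform on the unit disc.

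- Each group has three *lateral* atoms, with $z_j^0=R\{\omega_j+x_j\theta(1,0)\}$ and $s_j=2\ell$. The unit vectors $\omega_j$ have arguments $0,2\pi/3,4\pi/3$ in group $+1$, and are the negatives of these in group $-1$.
- Each group has two *axial* atoms, with $z_j^0=0$ and $s_j=2\ell\pm R$.

The estimates in Steps 2–4 are uniform in $U$.

**Step 2. Making the law null.** Fix $U$, give the space the metric $g_a$, and put $\mu=(o,0)$. The constant $C_0$ below is absolute, and $A$ is then fixed by Lemma A.3.

The product geodesic from $\mu$ to an axial atom has $r=O(w\ell)=o(1)$ while $-5\ell\le s\le2\ell$. It stays in $\Omega$, so the logarithm of that atom is $(z_j,2\ell\pm R)$.

Let $y_j=(r_j,\vartheta_j,2\ell)$ be a lateral atom, and first take $a=0$. The function $D(s)=\operatorname{dist}((o,s),y_j)$ is convex, is at least $r_j$, and equals $r_j$ at $s=2\ell$. For $|s|\le2\ell$ and $r\le2R$, we have $f\le1+2A\theta^2R/\ell^2\le2$. The coordinate segment from $(o,-2\ell)$ to $y_j$ therefore gives $D(-2\ell)\le r_j+C\ell^2/R$. By convexity,

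$$
D(0)=r_j+O(\ell^2/R),\qquad D'(0)=O(\ell/R).
$$

So $\mathrm{Log}_\mu y_j$ has height component $O(\ell)$. Its component in $T_o\mathbb H^2$ has length $r_j+O(\ell^2/R)=R\{1+O(\theta)\}$.

For every $a$, the projection to $(r,s)$ is a Riemannian submersion from $\{r>0\}$ onto the metric $dr^2+f^2ds^2$. Horizontal curves satisfy $d\vartheta=u\,dr$, and horizontal lifts of geodesics are geodesics (O'Neill, 1967). The $g_0$-geodesic from $\mu$ to $y_j$ is horizontal, so it projects to a geodesic.

Along this projection $\ddot r=ff_r\dot s^2\ge0$, and initially $\dot r\ge1/2$. It passes $r=4$ by time $8$, while $|s|\le8\le\ell/2$. Hence $b=1$ wherever $\zeta\ne0$ along it.

Take $a$ equal to a constant $a_j=O(\theta)$ within angle $1/4$ of $\omega_j$. The lift that leaves $\mu$ at angle $\vartheta_j-a_j$ then ends at $y_j$. Thus **replacing $g_0$ by $g_a$ rotates $\mathrm{Log}_\mu y_j$ about the axis by exactly $-a_j$**.

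In each group, transfer probability $O(\ell/R)$ between the two axial atoms so that the mean height component vanishes. The axial atoms contribute $O(wR)=o(\theta R)$ to the other two components. The sum of three unit vectors, as a function of their angles, has rank two at an equilateral configuration. By the implicit function theorem, there are $a_j=O(\theta)$, with an absolute constant, that make the other two components vanish. Extend them to a function with $\|a\|_{C^2}\le C_0\theta$.

We have obtained a null law of diameter at most $4R$ on a manifold covered by Lemma A.3. Its weights differ from $1/10$ by $o(n^{-1/2})$. The law of its $n$ atom labels is therefore within $o(1)$ in total variation of their law under $P_U$.

**Step 3. Residuals in the product.** With probability tending to one, the sample frequencies satisfy

$$
\max_j|\hat\pi_j-1/10|\le(w/\sqrt n)^{1/2}=o(w). \tag{10}
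$$

Condition on such labels. The sample mean in the product is $(\exp_ov,\hat s)$, where $v$ solves (5) and $\hat s=\sum_j\hat\pi_js_j=o(wR)$.

We have $H(z_j)/R\to H_j$, where $H_j=I-\omega_j\omega_j^\top$ for lateral atoms and $H_j=0$ for axial atoms. Their average is $\frac3{10}I$. With $v=w\nu$, (4) gives

$$
\frac{\Phi_v(z_j)-z_j^0}{wR}\to U_j-H_j\nu\quad\text{in }C^1. \tag{11}
$$

Since $\sum_jz_j^0=0$, (10) implies $\sum_j\hat\pi_jz_j^0=o(wR)$. The implicit function theorem applied to (5) yields

$$
\nu\to\tfrac{10}3\bar U\quad\text{in }C^1,\qquad\bar U=\tfrac1{10}\textstyle\sum_jU_j. \tag{12}
$$

In particular, $|v|=O(w)$.

**Step 4. The sample does not see the slab.** Suppose that (10) holds and $\hat s>2\ell$. The product geodesics from the sample mean to the lateral and upper axial atoms lie in $\{s\ge2\ell\}$.

A geodesic to a lower axial atom reaches height $-5\ell$ after descending $O(wR)$. It moves $O(w)$ in $\mathbb H^2$ per unit of descent. Until that height it therefore has $r=O(w+w^2R)=o(1)$.

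All these geodesics lie in $\Omega$, so they are also the unique $g_a$-geodesics between their endpoints. By (1), the two metrics give exactly the same sample mean and residuals. The level condition and Step 2 now imply

$$
\mathbb E_{P_U}\big[\psi_n\mathbf 1\{\hat s>2\ell\}\big]\le\alpha+o(1).
$$

Reflection in $\{s=2\ell\}$ preserves Gram matrices and sends $P_U$ to a law of the same form. The same bound therefore holds on $\{\hat s<2\ell\}$. Since $\Pr(\hat s=2\ell)\to0$,

$$
\sup_U\mathbb E_{P_U}\psi_n\le2\alpha+o(1). \tag{13}
$$

**Step 5. Passing to Euclidean space.** Define

$$
(LU)_j=U_j-\tfrac{10}3H_j\bar U+\bar U.
$$

This linear map preserves $\bar U$ and is the identity when $\bar U=0$, so it is invertible. Let $P_U'$ be the law on $\mathbb R^3$ with equally likely atoms $(z_j^0+wR(LU)_j,s_j)$ and groups $x_j$. For large $n$ it has diameter at most $4R$ and

$$
\Delta=\tfrac65\theta R+O(wR)\ge\theta R.
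$$

Given labels satisfying (10), put $G_n(U)_j=\{\Phi_v(z_j)-z_j^0\}/(wR)+\bar U$. The residuals under $P_U$ are exactly the Euclidean residuals of the points $(z_j^0+wRG_n(U)_j,s_j)$.

By (11) and (12), $G_n\to L$ in $C^1$. The labels are independent of $U$ and have the same law in both mixtures. Lemma A.1 thus shows that the average powers under $P_U$ and $P_U'$ differ by $o(1)$. Together with (13), this proves the lemma. ∎

### A.7. Proof of Proposition 3.1

The conditional means of $\mathrm{Log}_oY$ vanish, so $H_0$ holds with $\mu=o$. In (2), $v=O_p(n^{-1/2})$. Hence $\bar H_i=H_{X_i}+o_p(1)$ uniformly in $i$, where

$$
H_x=\lambda I-(\lambda-1)\omega_x\omega_x^\top,\qquad\omega_x=(\cos\varepsilon,x\sin\varepsilon).
$$

With $A=\mathbb EH_X$ and $B=\mathbb E(XH_X)$, it follows that

$$
\frac1{\sqrt n}\sum_iX_i\hat\xi_i=\frac1{\sqrt n}\sum_iX_i\xi_i-BA^{-1}\frac1{\sqrt n}\sum_i\xi_i+o_p(1).
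$$

The matrix $A$ is diagonal, with $A_{11}=2\lambda/(1+\lambda)$. The matrix $B$ has zero diagonal, with $B_{21}=-(\lambda-1)\sin\varepsilon\cos\varepsilon$. Put $G_n=n^{-1/2}\sum_iS_i$. The second coordinate of the last display is

$$
\frac{R\lambda\sin\varepsilon}{A_{11}}\,G_n+o_p(1)=\frac{R\sqrt{1+\lambda}}2\,G_n+o_p(1).
$$

Now use $K(X_i-X_j)=\frac12\{1+K(2)\}+\frac12\{1-K(2)\}X_iX_j$ and $\sum_i\hat\xi_i=0$. Since $|\hat\xi_i|=R+o_p(1)$ uniformly in $i$,

$$
T_n\ge\tfrac18\{1-K(2)\}(1+\lambda)R^2G_n^2-R^2+o_p(1).
$$

The bootstrap statistic has conditional mean zero and conditional variance at most $2R^4+o_p(1)$. Chebyshev's inequality gives $Q_n^*\le R^2\sqrt{2/\alpha}+o_p(1)$. Since $G_n^2$ converges in law to $\chi_1^2$, the result follows. ∎
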